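# THE LIMIT OF POSITIVITY AS A REGULARIZER: A SQUARE-ROOT LAW FOR NESTED ARRAY INTERPOLATION WITH RANDOM SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hücümenoğlu, Sarangi, Rajamäki and Pal showed that a convex feasibility search interpolates a nested array of $2M$ sensors from one noiseless snapshot of at most $M$ positive sources. Their proof uses only the first $M+1$ sensors. We determine what the other sensors contribute when the spatial frequencies are independent and uniform. With probability tending to one as $M\to\infty$, the search succeeds with $M+\sqrt M/\log^4M$ sources and fails with $M+M^{1/2+\varepsilon}$ sources, for every fixed $\varepsilon>0$. In the latter case no missing measurement is determined. Rank minimization over the same feasible set recovers almost every scene with up to $2M-1$ sources. In this model, explicit regularization therefore asymptotically doubles the number of sources that can be handled.

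***Index Terms*—** Nested arrays, Positivity, Toeplitz completion, Strong converse, Phase transition.

## 1. INTRODUCTION

A nested array spans an aperture of order $M^2$ with $2M$ sensors [2]. Its missing measurements can be estimated from one snapshot by Toeplitz matrix completion. Rank minimization does so exactly for every scene of $K$ real sources if and only if $K\le M$ [3]. For $K\le M$ positive sources, [1] showed that the objective can be dropped, since only one positive semidefinite (PSD) completion exists.

These worst-case guarantees leave room for improvement on typical scenes, where counting parameters allows $2M-1$ sources. Related results do not settle the matter. The compressed program of [4] handles $K<|\mathcal I|$ positive sources when all nonnegative differences of a set $\mathcal I$ are observed. A nested array contains no positive multiple of $M+1$, so $|\mathcal I|\le M+1$ and again $K\le M$. The noise analysis in [5] concerns one source. The guarantees of [6] and the phase transitions of [7] need random measurements. To our knowledge, neither an improvement on $M$ nor a converse of order $M+o(M)$ was known for uniformly random sources.

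**Contributions:** For independent uniform frequencies and no noise, we prove that the feasibility search has its threshold at $K=M+M^{1/2+o(1)}$. The exponent $1/2$ comes from a birthday problem. With $M+D$ sources, roughly $D$ of them must be handled by the outer subarray. This subarray sees frequencies modulo $2\pi/(M+1)$ and resolves about $M$ bins. If $D\ll\sqrt M$, these sources occupy different bins and we construct a certificate of uniqueness. If $D\gg\sqrt M$, their collisions let us rule out every certificate.

## 2. PROBLEM FORMULATION

Let $L=M+1$ and $N=ML$. The sensor locations and the noiseless snapshot are

$$\mathbb S=\{0,\dots,M\}\cup\{mL-1\}_{m=2}^M,\qquad y_d=\sum_{k=1}^Kx_ke^{jd\omega_k}\quad(d\in\mathbb S),$$

with distinct frequencies $\omega_k\in[-\pi,\pi)$ and amplitudes $x_k>0$. The same formula for $0\le d<N$ defines the desired vector $\mathbf y_{\rm full}$. Write $\mathcal T_N(\mathbf u)$ for the Hermitian Toeplitz matrix with first column $\mathbf u$. The feasibility search returns any element of

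$$\mathcal T^+=\{\mathcal T_N(\mathbf u)\succeq\mathbf 0:\ u_d=y_d\text{ for all }d\in\mathbb S\}.$$

### 2.1. Review of Regularization-Free Interpolation

**Theorem 1** ([1, Theorem 2]). *If $K\le M$, then $\mathcal T^+=\{\mathcal T_N(\mathbf y_{\rm full})\}$.*

The proof rests on Carathéodory's theorem. Every PSD Toeplitz matrix is the moment matrix of a positive measure on the circle, and if its rank is $r<N$, this measure has $r$ atoms. Only the sensors $0,\dots,M$ enter the argument, which prompts our question.

**(Q):** *"For typical directions, how many more positive sources do the remaining $M-1$ sensors allow without regularization?"*

## 3. LIMITS OF POSITIVITY: A SQUARE-ROOT LAW

We write w.h.p. for "with probability tending to one as $M\to\infty$".

**Theorem 2.** *Let $\omega_1,\dots,\omega_K$ be independent and uniform on $[-\pi,\pi)$, and fix $\varepsilon>0$.*

*(a) If $K\le M+\sqrt M/\log^4M$, then w.h.p. $\mathcal T^+=\{\mathcal T_N(\mathbf y_{\rm full})\}$ for all $\mathbf x>\mathbf 0$.*

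*(b) If $K\ge M+M^{1/2+\varepsilon}$, then w.h.p. $\mathcal T^+$ contains a positive definite matrix for all $\mathbf x>\mathbf 0$. It then has the largest possible real dimension, $2(N-2M)$.*

**Standard convex regularizers do not help:** Every consistent Hermitian Toeplitz matrix has trace $Ny_0$. Its nuclear norm is at least $Ny_0$, with equality exactly when it is PSD. Thus $\mathcal T^+$ is also the solution set of nuclear norm minimization, and the same threshold applies.

**Rank minimization does help:** This follows from a known fact [8]. For an irreducible curve spanning $\mathbb P^r$ with $r\ge2K$, a general point of the variety of $K$-secant spaces lies in the span of only one set of $K$ points of the curve. Apply it to $z\mapsto(z^d)_{d\in\mathbb S\cup-\mathbb S}$, where $r=4M-2$. The exceptional parameters lie in a proper algebraic set, which has measure zero among unimodular nodes and positive amplitudes. Hence, for $K\le2M-1$ and almost every $(\boldsymbol\omega,\mathbf x)$, the true matrix is the only element of $\mathcal T^+$ of rank at most $K$.

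### 3.1. Certificates and Notation

We identify $\omega$ with $z=e^{j\omega}$ and call $z_k=e^{j\omega_k}$ the *nodes*. A *sample* is a set of independent uniform nodes. The norm $\|\cdot\|$ is the supremum norm, and $c,C$ are positive constants that may change between occurrences. A set is *separated* if its points are at least $M^{-3}$ apart. A sample of at most $2M$ nodes is separated w.h.p.

Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies in $\mathbb S\cup-\mathbb S$. Its elements are

$$p=a+g,\qquad g(\omega)=\operatorname{Re}[e^{-j\omega}b(L\omega)],\qquad b(t)=\sum_{m=2}^Mb_me^{jmt},\tag{1}$$

with $\deg a\le M$. A *certificate* of a node set is a nonzero $p\in\mathcal V$ that is nonnegative and vanishes on the set. The following duality is standard, cf. [9].

**Lemma 1.** *If a certificate vanishes only at the nodes and their steering vectors are linearly independent, then $\mathcal T^+$ is a singleton. If no certificate exists, then $\mathcal T^+$ contains a positive definite matrix.*

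*Proof.* A consistent positive measure integrates a certificate to zero. In the first case it is therefore supported on the nodes, and independence fixes its weights.

In the second case $\mathbf y$ is interior to the cone of moments of positive measures, since a supporting functional would be a certificate. Thus $\mathbf y-\delta\mathbf e_0$ has a PSD completion for some $\delta>0$. Add $\delta\mathbf I$ to it. $\square$

We need three interpolation facts. Let $w$ be a polynomial whose zeros are simple and form a set $G$ on the circle.

First, Lagrange's formula gives

$$\frac{q(z)}{w(z)}=\sum_{z_k\in G}\frac{q(z_k)}{w'(z_k)(z-z_k)}\qquad(\deg q<|G|).\tag{2}$$

Expanding the case $q=1$ at infinity shows that $\sum_k z_k^n/w'(z_k)=0$ for $0\le n\le|G|-2$.

Second, for a real trigonometric polynomial $f$, put $\psi_k=f\,|z-z_k|^2/|w|^2$ and

$$\Pi_kf(\omega)=\frac{\psi_k(\omega_k)+\psi_k'(\omega_k)\sin(\omega-\omega_k)}{|z-z_k|^2}.$$

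This is the singular part of $f/|w|^2$ at $\omega_k$, and $|w|^2\Pi_kf$ is a trigonometric polynomial of degree at most $|G|$. Moreover,

$$f=|w|^2\sum_{z_k\in G}\Pi_kf\qquad(\deg f<|G|).\tag{3}$$

Indeed, $f/|w|^2-\sum\Pi_kf$ extends to an entire periodic function with opposite finite limits as $\operatorname{Im}\omega\to\pm\infty$, so it vanishes.

Third, let $\Delta(F)$ be the product of the pairwise distances in $F$. A *Fekete subset* of a node set $X$ maximizes $\Delta$ among the subsets of its size [11]. If $F$ is such a subset and $G=F\cup\{z_*\}$ with $z_*\in X\setminus F$, then

$$|w'(z_k)|\ge|w'(z_*)|\qquad(z_k\in G),\tag{4}$$

because $\Delta(G\setminus\{z_k\})$ is proportional to $1/|w'(z_k)|$.

### 3.2. Few Sources Need the Outer Subarray

A *null vector* on a finite set $Y$ is a nonzero $\mathbf v\in\mathbb C^Y$ with $\sum_{z\in Y}v_zz^n=0$ for $0\le n\le M-2$. Fix a large absolute constant $C_0$, to be chosen in Section 4. A point $z\in Y$ is *loaded* if some null vector has $|v_z|\ge M^{-C_0}\|\mathbf v\|$. By (2) and (4), every node outside a Fekete subset of size at least $M$ is loaded.

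Let $E_R(X)$ be the set of points that are loaded in some separated set $Y$ on the circle with $|Y|\le2M$ and $|Y\setminus X|\le R$. The next lemma says that this set is small. It is used in both parts of Theorem 2.

**Lemma 2.** *Let $X$ be a sample of size $K=M+D$, with $1\le D\le M/2$, and let $1\le R\le\log^CM$. Put $h=\lceil C_1R\log M\rceil$, where $C_1$ is large in terms of $C_0$. Divide the circle into $n_0=\lfloor M/(h^2\log M)\rfloor$ equal arcs, and let $Z$ count those meeting $E_R(X)$. Then $\mathbb EZ^2\le C(D+h)^2$.*

*Proof.* Let $\ell$ be the arc length. Call an arc *heavy* for a configuration if some null vector has at least half of its energy within distance $4\ell$ of the arc. The diagonal entries of the projector onto the null space then sum to at least $1/2$ over that neighborhood. For $K+2h$ points the projector has trace $D+2h+1$. Hence there are $O(D+h)$ heavy arcs.

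*Inserting points makes an arc heavy.* Suppose an arc $I$ contains $z_*\in E_R(X)$, with witnesses $Y$ and $\mathbf v$, where $\|\mathbf v\|=1$. Insert distinct new points $u_1,\dots,u_h\in I$ into $X$, and set

$$\Psi(\zeta)=\Big(\sum_{z\in Y}\frac{v_z}{\zeta-z}\Big)\frac{\prod_{z\in Y\setminus X}(\zeta-z)}{\prod_{i=1}^h(\zeta-u_i)}.$$

Since $\Psi=O(\zeta^{-M})$ at infinity, its residues form a null vector $\mathbf v^+$ on the enlarged sample.

Take $\delta=M^{-C_0-5}$ and $\zeta=(1-\delta)z_*$. The first factor has modulus at least $M^5-4M^4\ge1$. Since $|\Psi(\zeta)|\le2M\|\mathbf v^+\|/\delta$, we get

$$\|\mathbf v^+\|\ge\frac{\delta^{R+1}}{2M(2\ell)^h}.$$

Residues farther than $4\ell$ from $I$ are at most $2^R(4\ell)^{-h}$. For large $C_1$ this is below $\|\mathbf v^+\|/M$. Thus $I$ is heavy, and it stays heavy when more points are added.

*Insertion costs only a constant factor in probability.* For arcs $I\ne I'$, insert $h$ uniform points into each and permute all labels at random. Relative to a sample of size $K+2h$, the resulting law has density at most

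$$(n_I/H)^h(n_{I'}/H)^h,\qquad H=K/n_0\ge h^2\log M,$$

where $n_I$ counts the points in $I$. Under the insertion law, Chernoff's bound gives $n_I,n_{I'}\le H(1+5/h)$ except with probability $M^{-3}$. On this event the density is at most $e^{10}$. Therefore

$$\Pr(I,I'\text{ meet }E_R(X))\le e^{10}\Pr(I,I'\text{ heavy for a sample of size }K+2h)+M^{-3}.$$

For $I=I'$ the same bound follows by placing the second group of $h$ points uniformly on the circle. Sum over all pairs. $\square$

## 4. BELOW THE THRESHOLD: POSITIVITY SUFFICES

*Proof of Theorem 2(a).* By Theorem 1, assume $K=M+D$ with $D\ge1$. Let $X$ be the sample, $J$ its set of loaded nodes, and $t_k=L\omega_k\bmod2\pi$.

*Step 1: Loaded nodes do not collide.* Redraw $z_1,z_2$ independently to obtain $X'$. If $X$ is separated and $z_1,z_2\in J$, then both lie in $E_2(X')$, which is independent of them. On each arc of Lemma 2, the variable $L\omega\bmod2\pi$ has bounded conditional density. So, on the event that $X$ is separated, the expected number of pairs in $J$ with $t_k,t_l$ within $\log M/M$ is at most

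$$CK^2\,\frac{\mathbb EZ^2}{n_0^2}\,\frac{\log M}{M}\le\frac{C(D+\log M)^2\log^7M}{M}=o(1).$$

Assume from now on that $X$ is separated and has no such pair. The notation $O^*(\cdot)$ hides a power of $M$ whose exponent does not depend on $C_0$.

*Step 2: The outer subarray certifies $J$.* We use the kernel construction of [10]. Let $n=\lfloor M/4\rfloor$ and

$$\kappa(t)=\Big(\frac{\sin(nt/2)}{n\sin(t/2)}\Big)^4,\qquad B(t)=\sum_{z_k\in J}\Big[\alpha_k\kappa(t-t_k)+\frac{\beta_k}{M}\kappa'(t-t_k)\Big].$$

We have $-\kappa''(0)\asymp M^2$ and $|\kappa^{(i)}(t)|\le CM^i(1+M|t|)^{-4}$ for $i\le3$ and $|t|\le\pi$. By Step 1, the map $(\alpha,\beta)\mapsto(B(t_k),B'(t_k)/M)_k$ is within $o(1)$ of a diagonal map with bounded inverse.

The function $b=e^{2jnt}B$ has the form required in (1). Consequently, there is a linear map $\mathcal E$ of norm $O^*(1)$ that sends prescribed real values and derivatives on $J$ to an interpolant in $\mathcal V$.

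Next choose $B$ so that $b(t_k)=-e^{j\omega_k}$ and $B'(t_k)=0$ on $J$. If $t_k$ is the interpolation point nearest to $t$, then

$$B^{(i)}(t)=B(t_k)\kappa^{(i)}(t-t_k)+o(M^i)\qquad(i\le2).$$

Apply Taylor's theorem to $|B|^2$ within $c/M$ of $t_k$, and use $\kappa\le1-c$ elsewhere. This gives $1-|b(t)|\ge c\min(1,M^2|t-t_k|^2)$.

The polynomial $p_0=1+\operatorname{Re}[e^{-j\omega}b(L\omega)]$ vanishes on $J$ and is at least $1-|b(L\omega)|$. At the other solutions of $L\omega\equiv t_k$ it equals $1-\cos(\omega-\omega_k)\ge c/L^2$. It is also $2M^2$-Lipschitz. Together these facts give

$$p_0(\omega)\ge M^{-7}\operatorname{dist}(\omega,J)^2.\tag{5}$$

*Step 3: The inner subarray certifies the rest.* Let $G$ be a Fekete subset of size $M$. Normalize its node polynomial $w$ by $\min_G|w'|=1$. Nodes outside $G$ lie in $J$, and (4) shows that $|w|\le2$ there.

Put $\lambda=M^{-C_0}$. Since $(1/w'(z_k))$ is a null vector, every unloaded node lies in $G$ and has $|w'(z_k)|>1/\lambda$. For $f\in\mathcal V$, define

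$$\Pi f=\sum_{z_k\notin J}\Pi_kf,\qquad p=f+|w|^2(\lambda-\Pi f)\in\mathcal V.$$

Let "near" mean within $M^{-5}$. By separation, $w(z)/(z-z_k)$ changes by a bounded factor on the disc of radius $2M^{-5}$ about $z_k\in G$. The same holds for $w$ about a node outside $G$. The Cauchy and Bernstein inequalities now give three estimates.

1. Except near unloaded nodes, $\Pi f$ and its first two derivatives are $O^*(\lambda^2\|f\|)$.
2. Near an unloaded node, $f/|w|^2-\Pi f=O^*(\lambda^2\|f\|)$.
3. Near a node outside $G$, $|w|^2$ and its first two derivatives are $O^*(1)$.

Take $f=p_0+\mathcal E\mathbf d$, with zero data on $J\cap G$. The conditions $p=p'=0$ on $X\setminus G$ form a linear system $\mathbf d=\mathbf d_0+\mathbf Q\mathbf d$, where $\mathbf d_0=O^*(\lambda)$ and $\mathbf Q$ has norm $O^*(\lambda^2)$. For large $C_0$ it has a solution $\mathbf d=O^*(\lambda)$. We check the sign of the resulting $p$.

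- Near an unloaded node, $\lambda|w|^2/2\le p\le2\lambda|w|^2$.
- Near a node outside $G$, $p-p_0$ has a double zero and second derivative $O^*(\lambda)$. Thus $p\ge p_0/2$ by (5).
- Everywhere else $\lambda-\Pi f\ge0$, so $p\ge p_0+\mathcal E\mathbf d\ge p_0/2$. Near $J\cap G$ this uses the double zero of $\mathcal E\mathbf d$.

Hence $p$ is a certificate vanishing only on $X$. The $K\le2M$ steering vectors are almost surely independent, since a $K\times K$ minor is a nonzero trigonometric polynomial. Lemma 1 applies. $\square$

## 5. ABOVE THE THRESHOLD: NO CERTIFICATE EXISTS

It suffices to treat $\varepsilon<0.1$. Set

$$D=\lfloor M^{1/2+\varepsilon}/3\rfloor,\quad\sigma=M^{-\varepsilon/20},\quad\eta=\sigma^2,\quad r_0=\sqrt{\log M},\quad\rho_r=1-r/L.$$

Let $X$ consist of the first $M+1+D$ nodes, and hold $D$ more in reserve. We show that w.h.p. no certificate of $X$ vanishes on the reserve. All $M^{o(1)}$ bounds below are deterministic and uniform over certificates.

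A certificate of $X$ has $b\ne0$, since a nonzero nonnegative trigonometric polynomial of degree $M$ has at most $M$ zeros. Normalize it by $\|b\|=1$. Then $a+1\ge p\ge0$, and the Fejér–Riesz theorem gives

$$a+1=|q|^2,\qquad\deg q\le M,\qquad|q|^2\le2\text{ on }X.\tag{6}$$

We first use (6) to control $a$ at many places. Collisions at these places force $b$ to be nearly smooth. Such functions $b$ form a small enough family for a union bound over the reserve nodes.

### 5.1. Anchors

Divide the circle into $L$ equal *cells*. W.h.p. $X$ is separated and each cell holds at most $\log M$ nodes. We work on this event, where

$$\Sigma(\zeta):=\sum_{z_k\in X}|\zeta-z_k|^{-1}\le CL\log^2M\qquad(|\zeta|\le\rho_1).\tag{7}$$

A cell is *lonely* if it holds exactly one node and both adjacent cells are empty.

Let $F$ be the almost surely unique Fekete subset of size $M+1$. The $D$ nodes in $A=X\setminus F$ are the *anchors*. For a node $z_*$, define

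$$Y(r)=\sum_{z_k\ne z_*}\log\frac{|\rho_rz_*-z_k|}{|z_*-z_k|},\qquad\Gamma_k=1+\sum_{l\ne k}\frac1{L|z_k-z_l|}.$$

Call $z_*$ *regular* if the following hold.

- **(R1)** $Y(r)\le2r^{0.6}$ for all dyadic $r\in[r_0,L/2]$.
- **(R2)** A lonely cell lies within $r_0$ cells of $z_*$.
- **(R3)** $\sum_k\Gamma_k/(1+L|z_k-z_*|)\le e^{r_0}$.

We repeatedly use the identity

$$|\rho z-z'|^2/\rho=(1-\rho)^2/\rho+|z-z'|^2\qquad(|z|=|z'|=1),\tag{8}$$

whose right side decreases in $\rho\in(0,1]$.

**Lemma 3.** *A prescribed arc $I$ of length $|I|\ge\eta$ contains at least $|I|D/10$ regular anchors w.h.p.*

*Proof. Anchors are equidistributed.* Let $w_X$ be the monic node polynomial of $X$. Then

$$\Delta(F)=\Delta(X)\Delta(A)\Big/\prod_{z\in A}|w_X'(z)|.$$

Given $z_k$, the quantity $\log|w_X'(z_k)|$ is a sum of independent centered variables with exponential tails. W.h.p. all these sums have modulus at most $\sqrt M\log M$.

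For the set $A'$ of the first $D$ nodes, $\log\Delta(A')$ is a sum of pairwise independent centered variables. Its variance is $O(D^2)$. Comparing $F$ with $X\setminus A'$ gives $\log\Delta(A)\ge-3D\sqrt M\log M$ w.h.p.

Put $s_n=\sum_{z\in A}z^n$ and $\rho=1-1/D$. By (8) and the series for the logarithm,

$$2\log\Delta(A)\le CD\log D-\sum_{n\ge1}\rho^n|s_n|^2/n.$$

So $\sum_{n\le D}|s_n|^2/n\le CD\sqrt M\log M$. The Erdős–Turán inequality [12] and Cauchy–Schwarz yield

$$\Big||A\cap I|-\frac{D|I|}{2\pi}\Big|\le C\Big(1+\sum_{n\le D}\frac{|s_n|}{n}\Big)\le DM^{-\varepsilon/2+o(1)}=o(\eta D).$$

*Irregular nodes are rare.* Condition on $z_*=z_1$. By (8), each summand of $Y(r)$ equals $\frac12\log\rho_r+\xi_k$, where

$$\xi_k\ge0,\qquad\Pr(\xi_k>s)\le C(r/L)(e^{2s}-1)^{-1/2}.$$

The summands are independent and centered, and $\mathbb E\xi_k^2e^{\xi_k/2}\le Cr/L$. Hence $\mathbb Ee^{\theta Y(r)}\le e^{C\theta^2r}$ for $0<\theta\le1/2$. Taking $\theta=1/(2\sqrt r)$ gives

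$$\Pr(Y(r)>r^{0.6})\le C\exp(-r^{0.1}/2).\tag{9}$$

A union bound settles (R1) at all nodes for $r>\log^{20}M$.

Let $\mathcal B$ be the arc of radius $\log^{50}M/L$ about $z_1$. For the smaller values of $r$, the nodes outside $\mathcal B$ contribute $o(1)$ to $\sum\xi_k$. Let $\mathcal H$ be the event that (R2) fails, or that for one of these $r$ the sum $Y(r)$ exceeds $r^{0.6}$ even after the outside $\xi_k$ are set to zero. This event depends only on the nodes in $\mathcal B$. It covers all remaining failures of (R1) and (R2).

To bound the failure of (R2), reveal disjoint triples of cells near $z_1$ in turn. While $M/2$ nodes remain unrevealed, each triple has occupancy $(0,1,0)$ with conditional probability at least $c$. So (R2) fails with probability at most $Ce^{-cr_0}$. Together with (9), this shows that $\Pr(\mathcal H\mid z_1)$ decays faster than every power of $1/\log M$.

*They remain rare among anchors.* For $k\ge2$, draw a fresh uniform point, and let it replace $z_k$ whenever either of the two lies in $\mathcal B$. Redraw $z_1$ as well. The resulting sample $X'$ is independent of $z_1$ and of the original nodes in $\mathcal B$. Except with probability $M^{-3}$, we have $|X\setminus X'|\le R:=\log^{51}M$.

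Anchors are loaded. So if $z_1$ is an anchor, then $z_1\in E_R(X')$. By Lemma 2 and rotation invariance, each fixed $z$ satisfies

$$\Pr(z\in E_R(X'))\le(D/M)\log^CM.\tag{10}$$

Independence and a sum over labels show that the expected number of anchors in $I$ with the event $\mathcal H$ is $o(|I|D)$.

Finally, each term of the expanded sum in (R3) involves at most three nodes, including $z_*$. Redraw these nodes and apply (10) again. With distances truncated below at $M^{-3}$, the sum has mean $O(\log^2M)$ given $z_*$. Its expected total over the anchors in $I$ is therefore at most $|I|D\log^CM$. Markov's inequality completes the proof. $\square$

### 5.2. Growth Around a Regular Anchor

For an anchor $z_*=e^{j\omega_*}$, let $w$ have zero set $G=F\cup\{z_*\}$, with $|w'(z_*)|=1$. By (2), (4) and (6),

$$|1/w|\le\Sigma,\qquad|q/w|\le2\Sigma\qquad\text{on }\mathbb C.\tag{11}$$

The *window* of $z_*$ is the arc $L|\omega-\omega_*|\le\log^{1.2}M$. Write $\Phi(t)$ for any bound of the form $M^{o(1)}e^{C|t|^{0.8}}$. It is $M^{o(1)}$ for $|t|\le\log^{1.2}M$.

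We also need a fast decreasing polynomial of a classical kind [13]:

$$\varphi(\omega)=\prod_{n\ge1}\Big(\frac{\sin(d_n\omega/2)}{d_n\sin(\omega/2)}\Big)^2,\qquad d_n=\lceil Mn^{-10/9}/10\rceil.$$

It has degree at most $M$, and $0\le\varphi\le\varphi(0)=1$. Bernstein's inequality gives $\int\varphi\ge1/L$. Counting the factors below $1/4$ gives $\varphi(t/L)\le Ce^{-c|t|^{0.9}}$ for $|t|\le\pi L$.

**Lemma 4.** *Let $z_*$ be a regular anchor and $\omega=\omega_*+t/L$, with $|t|\le\pi L$. For every normalized certificate and every $z_k\in G$,*

$$L|w(z)|\le\Phi(t),\qquad\frac{|w(z)|}{|z-z_k|}\le\frac{\Phi(t)}{1+L|z-z_k|},\qquad|a(\omega)|\le\Phi(t).\tag{12}$$

*Moreover, $|a''|\le M^{o(1)}L^2$ on the window.*

*Proof.* By (7) and (11), the harmonic function $U=\log(CL|w|\log^2M)$ is nonnegative on $|\zeta|\le\rho_1$. Removing the other anchors from the sum in (R1), and using (8), gives

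$$\log\big(L|w(\rho_rz_*)|\big)\le\log r+Y(r)+Dr/L.$$

Since $D\le L^{0.6}$, we obtain $U(\rho_rz_*)\le Cr^{0.6}$ for dyadic $r\in[r_0,L/2]$.

Choose such an $r\asymp r_0+|t|$ and put $r'=r^{0.8}$. Apply Harnack's inequality along the circle of radius $\rho_r$, and then radially. This gives

$$U(\rho_{r'}z)\le C(r/r')r^{0.6}=Cr^{0.8}.$$

By (8), $|w(\rho_1z)|\le e^{Cr'}|w(\rho_{r'}z)|$. Hence

$$L|w(\rho_1z)|\le\Phi(t).\tag{13}$$

Applying (8) once more to each factor proves the first two bounds in (12). The third follows by summing (2) and using (6).

For $\omega'$ in the window, $a(\omega)\varphi(\omega-\omega')$ has degree at most $2M$ and is bounded by $M^{o(1)}$ everywhere. Bernstein's inequality at $\omega'$ gives the bound on $a''$. $\square$

### 5.3. Collisions Force Smoothness

**Lemma 5.** *W.h.p., for every normalized certificate of $X$, the average $\bar b$ of $b$ against the triangular probability kernel on $[-\sigma,\sigma]$ satisfies*

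$$\|b-\bar b\|\le M^{o(1)}\eta,\qquad\|\bar b'\|+\|\bar b''\|\le M^{o(1)}.\tag{14}$$

*Proof. Redrawing some nodes.* Group the cells into consecutive blocks of between $\log M$ and $2\log M$ cells. Mark one cell per block at random. In each marked lonely cell, redraw the node uniformly within that cell. The new sample $\tilde X$ has the same law as $X$, so it suffices to prove the lemma for $\tilde X$.

Take a regular anchor of $X$, and let $\tilde w$ be $w$ with its zeros moved accordingly. A move $d$ cells away changes a factor of $w$ by $e^{O(1/(1+d))}$. This holds on $|\zeta|=\rho_1$, and at all other nodes because the cell is lonely. The sum of $1/(1+d)$ over marked cells is $O(1)$.

Thus (13) holds for $\tilde w$, and $|\tilde w'|\ge c$ at its unmoved zeros. At a zero moved from $z_k$ to $\tilde z_k$, (11) gives

$$|\tilde w'(\tilde z_k)|\ge c\frac{|w(\tilde z_k)|}{|\tilde z_k-z_k|}\ge\frac{c}{|\tilde z_k-z_k|\,\Sigma(\tilde z_k)}\ge\frac{c}{\log^2M}.$$

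The argument following (13) therefore applies to certificates of $\tilde X$. They satisfy $|a''|\le M^{o(1)}L^2$ on the windows of the regular anchors of $X$.

*Finding collisions.* Apply Lemma 3 to the arcs of length $\eta$ centered at $i\pi/2$, for $i=0,1,2,3$. Each block lies within $r_0$ cells of $O(\log^2M)$ nodes. By (R2) and the independence of the marks, w.h.p. each $i$ has $n=\lceil M^{1/2+\varepsilon/2}\rceil$ redrawn nodes that lie in these windows and within $\eta$ of $i\pi/2$. Given $X$ and the marks, their values $t_k=L\omega_k\bmod2\pi$ are independent and uniform.

Cover the circle by $O(1/\sigma)$ arcs $T$ of length $\sigma$. Fix $T$ and $i\in\{0,1\}$. Count the pairs with $k$ in group $i$ and $l$ in group $i+2$ such that

$$t_k\in T,\qquad\operatorname{dist}(t_k,t_l)\le\eta/M.$$

The mean is of order $n^2\sigma\eta/M\asymp M^{0.85\varepsilon}$. Only pairs sharing a node are dependent, so the variance is at most $1+O(n\eta/M)$ times the mean. By Chebyshev's inequality, w.h.p. a pair exists for every $T$ and $i$.

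*Using a collision.* For such a pair, $|e^{-j\omega_k}+e^{-j\omega_l}|\le2\eta$. Since $\|b'\|\le M$, we have

$$g(\omega_k+s/L)+g(\omega_l+s/L)=O(\eta)\quad\text{for all real }s.$$

Hence $\alpha(s)=a(\omega_k+s/L)+a(\omega_l+s/L)$ satisfies $\alpha\ge-C\eta$ and $\alpha(0)\le C\eta$. For $|s|\le2\sigma$, the bound on $a''$ gives

$$\alpha(s)\le2\alpha(0)-\alpha(-s)+M^{o(1)}s^2\le M^{o(1)}\eta.$$

As $p\ge0$, it follows that $0\le p(\omega_k+s/L)\le M^{o(1)}\eta$ on this range. So the second differences of $g=p-a$ there are at most $M^{o(1)}\eta$.

Up to $O(\eta)$, the function $g(\omega_k+s/L)$ equals $\operatorname{Re}b(t_k+s)$ when $i=0$ and $\operatorname{Im}b(t_k+s)$ when $i=1$. Since the arcs $T$ cover the circle,

$$|b(t+s)-2b(t)+b(t-s)|\le M^{o(1)}\eta\qquad(t\in\mathbb R,\ |s|\le\sigma).$$

Averaging over $s$ bounds $b-\bar b$. Also, $\bar b''$ is this second difference at $s=\sigma$, divided by $\sigma^2=\eta$. Periodicity then bounds $\bar b'$. $\square$

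### 5.4. The Reserve Nodes Eliminate All Certificates

Fix $X$ satisfying Lemma 5, and Lemma 3 for the full circle. Let $W$ be the union of the windows of its regular anchors.

**Lemma 6.** *Let $p_1,p_2$ be normalized certificates of $X$, with parts $a_i$ and $b^{(i)}$ as in (1).*

*(i) We have $p_1\ge M^{-o(1)}$ on a subset of $W$ of measure at least $M^{-o(1)}D/L$.*

*(ii) If $\|b^{(1)}-b^{(2)}\|\le M^{o(1)}\eta$, then $|p_1-p_2|\le M^{o(1)}\sigma$ on $W$.*

*Proof.* Write $b=b^{(1)}$.

(i) By (14), $\|\bar b\|\ge1/2$, and the $m$th coefficient of $\bar b$ has modulus at most $\min(|b_m|,M^{o(1)}/m^2)$. Hence some $|b_m|\ge M^{-o(1)}$.

All other frequencies of $p_1$ differ from $mL-1$ by at least $L>\deg\varphi$. Positivity therefore gives

$$\int p_1(\omega)\varphi(\omega-\omega_*)\,d\omega\ge\Big|\int p_1(\omega)\varphi(\omega-\omega_*)e^{-j(mL-1)\omega}d\omega\Big|=\frac{|b_m|}{2}\int\varphi\ge\frac{M^{-o(1)}}{L}.$$

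Let $z_*$ be a regular anchor. By (12) and the decay of $\varphi$, the part of the first integral outside its window is at most $1/(ML)$. Inside the window, $p_1\le M^{o(1)}$. Thus $p_1\ge M^{-o(1)}$ on a part of the window of measure at least $M^{-o(1)}/L$. There are at least $cD$ windows, and each point lies in $O(\log^3M)$ of them.

(ii) Fix a regular anchor with its polynomial $w$, and let $z_k\in G$. On the disc $|z-z_k|\le1/(2L\Gamma_k)$ we have $|z-z_k|\Sigma(z)\le2$. By (11), both $(z-z_k)/w$ and $(z-z_k)q/w$ are analytic and bounded by $4$ there, for the factor $q$ of either certificate.

Let $\bar g(\omega)=\operatorname{Re}[e^{-j\omega}\bar b(L\omega)]$. For $\omega=\omega_k+s/L$, set

$$\chi_i(s)=(a_i+\bar g)(\omega)\,\frac{|z-z_k|^2}{|w(z)|^2},\qquad|s|\le\frac1{4\Gamma_k}.$$

Cauchy's estimates, (6) and (14) give $|\chi_i''|\le M^{o(1)}\Gamma_k^2$. Since $a_i+\bar g$ is within $M^{o(1)}\eta$ of $p_i$, we also have $\chi_i\ge-M^{o(1)}\eta$ and $|\chi_i(0)|\le M^{o(1)}\eta$. Taylor's theorem at $s=\pm\sigma/(4\Gamma_k)$ yields

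$$|\chi_i'(0)|\le M^{o(1)}\sigma\Gamma_k.$$

Now apply (3) to $f=a_1-a_2$, for which $\psi_k(\omega_k+s/L)=\chi_1(s)-\chi_2(s)$. On the window, (12) and (R3) give

$$|f|\le M^{o(1)}\sigma\sum_k\frac{\Gamma_k}{1+L|z_k-z_*|}\le M^{o(1)}\sigma.$$

The outer parts of $p_1$ and $p_2$ differ by at most $M^{o(1)}\eta$. $\square$

*Proof of Theorem 2(b).* Classify the normalized certificates of $X$ by the values of $b$ on a grid of spacing at most $\eta$, rounded to precision $\eta$. This gives at most

$$\exp\big(C\eta^{-1}\log(1/\eta)\big)=\exp\big(M^{\varepsilon/10+o(1)}\big)$$

classes. By (14), the functions $b$ within a class differ by at most $M^{o(1)}\eta$. Choose one representative of each class before revealing the reserve nodes.

The $D$ reserve nodes all miss the set given by Lemma 6(i) for a fixed representative with probability at most

$$\exp\big(-M^{-o(1)}D^2/L\big)=\exp\big(-M^{2\varepsilon-o(1)}\big).$$

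By a union bound, w.h.p. every representative is at least $M^{-o(1)}$ at some reserve node in $W$. Since $\sigma=M^{-\varepsilon/20}$, Lemma 6(ii) shows that its whole class is positive at that node. Hence no certificate of all $K$ nodes exists, and Lemma 1 applies. $\square$

## 6. CONCLUSION

For positive sources with independent uniform spatial frequencies, the noiseless guarantee of [1] can be improved by $M^{1/2+o(1)}$ sources and no further. Between this threshold and $2M-1$, the snapshot still determines almost every scene among those with at most as many sources, but the feasibility search and nuclear norm minimization fail w.h.p. The results are asymptotic, and we make no claim about the cost of rank minimization. This paper does not determine the subpolynomial factor in the threshold, or the threshold for nonuniform frequency distributions.

## 7. REFERENCES

[1] M. C. Hücümenoğlu, P. Sarangi, R. Rajamäki, and P. Pal, "To regularize or not to regularize: The role of positivity in sparse array interpolation with a single snapshot," in *Proc. IEEE ICASSP*, 2023.

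[2] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, pp. 4167–4181, 2010.

[3] P. Sarangi, M. C. Hücümenoğlu, and P. Pal, "Single-snapshot nested virtual array completion: Necessary and sufficient conditions," *IEEE Signal Process. Lett.*, 2022.

[4] M. Ferreira Da Costa and Y. Chi, "Compressed super-resolution of positive sources," *IEEE Signal Process. Lett.*, vol. 28, pp. 56–60, 2020.

[5] R. Rajamäki, M. C. Hücümenoğlu, P. Sarangi, and P. Pal, "Effect of beampattern on matrix completion with sparse arrays," arXiv:2401.06494, 2024.

[6] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7465–7490, 2013.

[7] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci.*, vol. 102, no. 27, pp. 9446–9451, 2005.

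[8] L. Chiantini and C. Ciliberto, "On the concept of $k$-secant order of a variety," *J. London Math. Soc.*, vol. 73, no. 2, pp. 436–454, 2006.

[9] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, no. 1, pp. 336–354, 2012.

[10] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, no. 6, pp. 906–956, 2014.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[12] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[13] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, pp. 1–20, 1990.
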